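\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\St}{\mathrm{St}(p,n)}
\newcommand{\Safe}{\mathrm{St}(p,n)^{\varepsilon}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\etas}{\eta_{\mathrm{safe}}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\sk}{skew}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\tr}{tr}

\title{Weight Decay as a Merit Function for Deterministic, Stochastic,\\ and Variance-Reduced Landing Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Landing algorithms minimize a function $f$ over matrices with orthonormal columns without ever orthonormalizing. \citet{ablin2024} proved that the gradient descent, stochastic gradient and SAGA versions converge at the rates of the corresponding Riemannian methods. Earlier proofs use an augmented Lagrangian or, for the first two versions, a nonsmooth penalty. We give a shorter proof for all three, with the merit function $f(X)+\frac M2\|X\|^2$. It rests on a sign: up to a summable transient, the residual $X^\top X-I_p$ of the iterates is positive semidefinite. As a result, the term that attracts the iterates to the constraint also decreases the merit function, and the Euclidean descent lemma gives the rates. The proof needs only Lipschitz gradients. It covers every attraction parameter, starting point and step size allowed in the original results.
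\end{abstract}

\section{Introduction}

Given $f:\R^{n\times p}\to\R$, we are interested in the problem
\begin{equation}\label{eq:problem}
\min f(X)\qquad\text{s.t.}\qquad X\in\St=\{X\in\R^{n\times p}\mid X^\top X=I_p\}.
\end{equation}
The landing algorithm, introduced for $n=p$ by \citet{ablin2022}, addresses it by taking steps against the field
\begin{equation}\label{eq:field}
\Lambda(X)=\grad f(X)+\lambda X(X^\top X-I_p),\qquad \grad f(X)=\sk(\nabla f(X)X^\top)X .
\end{equation}
The main result of \citet[Sections 3.1--3.3]{ablin2024} is that this works for every $\lambda>0$. Within $K$ iterations, $\|\grad f\|^2$ and $\|X^\top X-I_p\|^2$ reach $O(K^{-1})$ with exact gradients. In expectation, they reach $O(K^{-1/2})$ with stochastic gradients, and $O(N^{2/3}K^{-1})$ with the SAGA estimator for an average of $N$ functions.

The obstacle to a direct proof is that the second term of \eqref{eq:field} can increase $f$. Two observations remove it. First, adding a weight decay $\frac M2\|X\|^2$ to $f$ does not change $\Lambda$, because $\sk(XX^\top)=0$. Second, small landing steps preserve the inequality $X^\top X\succeq I_p$. Where this inequality holds, the second term of \eqref{eq:field} shrinks $X$, and so it decreases $f+\frac M2\|X\|^2$ when $M$ is large enough. If $X_0$ violates the inequality, the violation dies out at a speed that does not depend on the gradients, and it adds only a constant to the bounds. The weight decay appears in the analysis alone; the algorithms are unchanged.

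After a review of earlier proofs, the paper proceeds as follows.
\begin{itemize}
\item Section~\ref{sec:geometry} turns these observations into two lemmas and deduces one inequality, valid for every unbiased landing method.
\item Section~\ref{sec:algorithms} reads the three rates off this inequality. Subsection~\ref{sec:comparison} checks that our hypotheses follow from the original ones and compares the constants.
\item Appendix~\ref{app:proofs} contains the proofs of the rates. Appendix~\ref{app:constant}, which they do not use, recovers the particular constant in the original deterministic bound.
\end{itemize}

\paragraph{Notation}
We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Frobenius inner product and norm, $\|\cdot\|_2$ for the spectral norm, and $\succeq$ for the semidefinite order. For a square matrix, $\sym(P)=\frac12(P+P^\top)$ and $\sk(P)=\frac12(P-P^\top)$. We use four textbook facts. Symmetric and skew-symmetric matrices are orthogonal. We have $\|PQ\|\le\|P\|_2\|Q\|$. If $P,Q\succeq0$, then $\ip PQ\ge0$. Finally, if $\nabla g$ is $H$-Lipschitz on the segment $[X,Y]$, then $g(Y)\le g(X)+\ip{\nabla g(X)}{Y-X}+\frac H2\|Y-X\|^2$ (the descent lemma).

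\subsection{Prior Work on the Convergence of Landing Methods}

\subsubsection{Augmented Lagrangians}
\citet{ablin2024} work with the merit function of \citet{gao2019},
\begin{equation}\label{eq:lagrangian}
\cL(X)=f(X)-\tfrac12\ip{\sym(X^\top\nabla f(X))}{X^\top X-I_p}+\tfrac\mu4\|X^\top X-I_p\|^2 .
\end{equation}
Its gradient contains the Hessian of $f$ and must itself be Lipschitz. The product $\ip{\nabla\cL}{\Lambda}$ has several terms of unknown sign, which are absorbed by taking $\mu$ large. This is the only earlier proof for landing SAGA that we know of. \citet{vary2024} extend the approach to general constraints and to noise with a normal component, which we do not consider.

\subsubsection{Nonsmooth penalties and residual recursions}
The closest work, and the simplest earlier proof we know for the first two rates, is that of \citet[Theorem 5]{schechtman2023}. They obtain landing as an instance of a variable-metric projected method and use the exact penalty $f+M\|X^\top X-I_p\|$. The possible increase of $f$ is paid for by the contraction of the residual. They do not treat variance reduction. Recursions on the size of the residual also underlie the analyses of related iterations by \citet{zhang2026} and \citet{zeng2026}.

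Where $X^\top X\succeq I_p$, the quantity $\|X\|^2-p$ is the nuclear norm of the residual, so on that set our merit function is an exact penalty too. What we believe to be new is that the iterates stay, up to a summable error, on the side of the manifold where this penalty is a plain quadratic. A sign then replaces the balance between objective and residual, and no nonsmooth term, auxiliary metric or derivative of a multiplier is needed.

\subsubsection{Borrowed ingredients}
The identity \eqref{eq:gram} below is from \citet{ablin2024}, who take its norm to keep the iterates near the manifold. That a tangent step can only increase $X^\top X$ is familiar from the polar retraction \citep{absil2008}. Adding a multiple of $\|X\|^2$ is a classical way to make the objective convex in power methods \citep{journee2010,kolda2011}. We sum stochastic descent inequalities as in \citet{ghadimi2013}. For SAGA \citep{defazio2014}, we track the distance to the memory, as do \citet{reddi2016} and \citet{ablin2024}.

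\section{One-Sided Geometry of the Iterates and a Merit Function}\label{sec:geometry}

Fix $\lambda>0$ and $\varepsilon\in(0,1)$, and set
\[
\Delta(X)=X^\top X-I_p,\qquad \cN(X)=\tfrac14\|\Delta(X)\|^2,\qquad \Safe=\{X\mid\|\Delta(X)\|\le\varepsilon\}.
\]
The \emph{safe region} $\Safe$ is compact, and its points satisfy $(1-\varepsilon)I_p\preceq X^\top X\preceq(1+\varepsilon)I_p$. Throughout, $f$ is differentiable and $\nabla f$ is $L$-Lipschitz on $\Safe$. We put
\[
\psi(X)=\sk(\nabla f(X)X^\top),\qquad S(X)=\sym(X^\top\nabla f(X)),
\]
and drop the argument when it is clear, so that $\Lambda=\psi X+\lambda X\Delta$.

If $A$ is skew-symmetric, then $AX$ and $X\Delta$ are orthogonal, since $\ip{AX}{X\Delta}=\ip{A}{X\Delta X^\top}=0$. Hence, on $\Safe$,
\begin{equation}\label{eq:norm}
\|\grad f(X)\|^2+4\lambda^2(1-\varepsilon)\cN(X)\ \le\ \|\Lambda(X)\|^2\ \le\ 2\big(\|\psi\|^2+\lambda^2\|\Delta\|^2\big).
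\end{equation}
A bound on $\|\Lambda\|^2$ therefore controls stationarity and feasibility at the same iterate.

\subsection{The Sign of the Residual}

All three algorithms have the form
\begin{equation}\label{eq:iteration}
X_0\in\Safe,\qquad X_{k+1}=X_k-\eta_kF_k,\qquad F_k=A_kX_k+\lambda X_k\Delta_k,
\end{equation}
where $\Delta_k=\Delta(X_k)$, the steps $\eta_k>0$ are deterministic, and $A_k$ is a possibly random skew-symmetric matrix. Let $a$ be a constant such that $\|A_kX_k\|\le a$ whenever $X_0,\dots,X_k\in\Safe$.

Skew-symmetry gives $X_k^\top F_k+F_k^\top X_k=2\lambda X_k^\top X_k\Delta_k$, and therefore
\begin{equation}\label{eq:gram}
\Delta(X_k-tF_k)=(I_p-2t\lambda X_k^\top X_k)\,\Delta_k+t^2F_k^\top F_k .
\end{equation}
The old residual is damped, and the only term that depends on $A_k$ is positive semidefinite. Any negative part of the residual must thus be inherited from $X_0$. Let $r$ be the sum of the absolute values of the negative eigenvalues of $\Delta_0$.

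\begin{lemma}[Safe and one-sided iterates]\label{lem:sign}
Suppose that, for all $k$,
\[
\eta_k\le\etas:=\min\Big\{\frac1{4\lambda},\ \frac{2\lambda\varepsilon(1-\varepsilon)}{a^2+2\lambda^2\varepsilon^2}\Big\}.
\]
Then, along every trajectory, the segments $[X_k,X_{k+1}]$ lie in $\Safe$, and there are matrices $R_k\succeq0$, determined by $X_0,\dots,X_k$, such that
\[
\Delta_k+R_k\succeq0\qquad\text{and}\qquad 2\lambda\sum_{k}\eta_k\tr R_k\le\frac r{1-\varepsilon}.
\]
\end{lemma}

In particular, if $X_0\in\St$, then $r=0$, all the $R_k$ vanish, and $X_k^\top X_k\succeq I_p$ for all $k$.

\subsection{Weight Decay as a Merit Function}

Define
\[
g(X)=f(X)+\frac M2\big(\|X\|^2-p\big),\qquad M=\max\Big\{\lambda,\ \max_{X\in\Safe}\|S(X)\|_2\Big\}.
\]
The gradient $\nabla g=\nabla f+MX$ is Lipschitz on $\Safe$ with constant $H=L+M$. We have $\ip{\nabla f}{\psi X}=\|\psi\|^2$, $\ip{\nabla f}{X\Delta}=\ip S\Delta$, $\ip X{\psi X}=0$ and $\ip X{X\Delta}=\ip{I_p+\Delta}\Delta$. Together these give
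\begin{equation}\label{eq:key}
\ip{\nabla g}{\Lambda}=\|\psi\|^2+\lambda M\|\Delta\|^2+\lambda\ip{S+MI_p}{\Delta}.
\end{equation}
When $\Delta\succeq0$, all three terms are nonnegative. The next lemma allows for the transient.

\begin{lemma}[Alignment]\label{lem:align}
If $X\in\Safe$, $R\succeq0$ and $\Delta(X)+R\succeq0$, then
\[
\ip{\nabla g(X)}{\Lambda(X)}\ge\tfrac12\|\Lambda(X)\|^2-2\lambda M\tr R .
\]
\end{lemma}

From here on, the argument is that of unconstrained optimization. Write $\Lambda_k=\Lambda(X_k)$ and $g_*=\min_{\Safe}g$. Let $\E_k$ be the expectation given all the random choices made before iteration $k$, and set
\[
\bar\eta=\min\Big\{\etas,\frac1{2H}\Big\},\qquad D=g(X_0)-g_*+\frac{Mr}{1-\varepsilon}.
\]

\begin{proposition}[Basic inequality]\label{prop:basic}
Suppose that $\eta_k\le\bar\eta$ and $\E_kF_k=\Lambda_k$ for all $k$, and let $v_k=\E_k\|F_k-\Lambda_k\|^2$. Then, for every $K\ge1$,
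\begin{equation}\label{eq:basic}
\sum_{k<K}\eta_k\,\E\|\Lambda_k\|^2\le4D+2H\sum_{k<K}\eta_k^2\,\E v_k .
\end{equation}
\end{proposition}

\section{The Three Landing Algorithms, and their Rates}\label{sec:algorithms}

Each algorithm is a choice of $A_k$ in \eqref{eq:iteration}, and $\bar\eta$ is computed from the corresponding bound $a$.

\subsection{Landing Gradient Descent: No Variance}

Take $A_k=\psi(X_k)$ and $a=\max_{\Safe}\|\grad f\|$.

\begin{proposition}\label{prop:gd}
With a constant step $\eta\le\bar\eta$, we have $\sum_{k\ge0}\|\Lambda_k\|^2\le4D/\eta$. In particular,
\[
\frac1K\sum_{k=1}^K\|\grad f(X_k)\|^2\le\frac{4D}{\eta K}
\qquad\text{and}\qquad
\frac1K\sum_{k=1}^K\cN(X_k)\le\frac{D}{\lambda^2(1-\varepsilon)\eta K}.
\]
\end{proposition}

\subsection{Landing Stochastic Gradient Descent: Bounded Variance}

Let $f=\frac1N\sum_{i=1}^Nf_i$ with differentiable $f_i$, and draw $i_0,i_1,\dots$ independently and uniformly from $\{1,\dots,N\}$. Take $A_k=\sk(\nabla f_{i_k}(X_k)X_k^\top)$. Assume that
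\[
\frac1N\sum_{i=1}^N\|\grad f_i(X)-\grad f(X)\|^2\le B\qquad\text{on }\Safe,
\]
and let $a=\max_i\sup_{\Safe}\|\grad f_i\|$, which is then finite.

\begin{proposition}\label{prop:sgd}
Let $0<\alpha\le\bar\eta$. With the steps $\eta_k=\alpha/\sqrt{k+1}$,
\[
\min_{k<K}\E\|\Lambda_k\|^2\le\frac{4D+2HB\alpha^2(1+\log K)}{\alpha\sqrt K}.
\]
With the constant step $\alpha/\sqrt K$, the same bound holds without the term $\log K$.
\end{proposition}

\paragraph{Sample complexity}
By \eqref{eq:norm}, $O(\delta^{-2})$ iterations with the constant step bring both $\E\|\grad f\|^2$ and $\E\cN$ below $\delta$ at some iterate.

\subsection{Landing SAGA: Variance Controlled by Past Steps}

Keep the finite sum and the indices $i_k$, and assume that each $\nabla f_i$ is $L_f$-Lipschitz on $\Safe$. The algorithm stores the gradients $\nabla f_j(Z_k^j)$, where $Z_0^j=X_0$, $Z_{k+1}^{i_k}=X_k$, and $Z_{k+1}^j=Z_k^j$ for $j\ne i_k$. It uses
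\[
A_k=\sk(G_kX_k^\top),\qquad G_k=\nabla f_{i_k}(X_k)-\nabla f_{i_k}(Z_k^{i_k})+\frac1N\sum_{j=1}^N\nabla f_j(Z_k^j).
\]
One valid bound is $a=3(1+\varepsilon)\max_i\max_{\Safe}\|\nabla f_i\|$.

\begin{proposition}\label{prop:saga}
Let $\ell=(1+\varepsilon)L_f$. If the constant step $\eta\le\bar\eta$ satisfies
\begin{equation}\label{eq:sagastep}
3(N+2)\ell^2\eta^2\le1\qquad\text{and}\qquad 64HN^2\ell^2\eta^3\le1,
\end{equation}
then, for every $K\ge1$,
\[
\frac1K\sum_{k<K}\E\|\Lambda_k\|^2\le\frac{7D}{\eta K}.
\]
\end{proposition}

\paragraph{Sample complexity}
A step of order $N^{-2/3}$ is admissible. Once the memory has been filled, accuracy $\delta$ therefore takes $O(N^{2/3}\delta^{-1})$ iterations.

\subsection{Comparison to the Original Statements}\label{sec:comparison}

\paragraph{Step sizes}
\citet{ablin2024} assume that $\varepsilon<3/4$ and that the parameter in \eqref{eq:lagrangian} satisfies
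\begin{equation}\label{eq:mu}
\mu\ge\frac2{3-4\varepsilon}\Big(L(1-\varepsilon)+3s+\frac{\hat L^2(1+\varepsilon)^2}{\lambda(1-\varepsilon)}\Big),
\end{equation}
where $s=\max_{\Safe}\|S\|$ and $\hat L=\max\{L,\max_{\Safe}\|\nabla f\|\}$. Their smoothness constant $L_{\cL}$ for $\cL$ is the sum of those of $\cL-\mu\cN$ and of $\mu\cN$. For all three algorithms they require steps at most $\min\{\theta,\eta^*\}$, where
\[
\theta=\min\Big\{\frac1{2L_{\cL}},\ \frac{\mu}{4\lambda(1+\varepsilon)L_{\cL}}\Big\},\qquad
\eta^*=\min\Big\{\frac1{2\lambda},\ \inf_{\substack{0<b\le a\\0<d\le\varepsilon}}\frac{\lambda(1-\varepsilon)d+b\sqrt{(\varepsilon-d)/2}}{b^2+\lambda^2(1+\varepsilon)d^2}\Big\}.
\]
Every such step is at most $\bar\eta$. Indeed, $\nabla\cN(tX)=(t^3-t)X$ for $X\in\St$, so $L_{\cL}\ge2\mu$. Thus $\theta\mu\le\frac14$ and $\theta\lambda\le\frac18$. By \eqref{eq:mu}, $\mu\ge\frac23(L+s)$, whence
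\[
\theta H\le\theta(L+s+\lambda)\le\tfrac38+\tfrac18=\tfrac12 .
\]
Taking $(b,d)=(a,\varepsilon)$ shows that $\eta^*$ is at most the second term of $\etas$.

For SAGA they also require
\[
8N(1+\varepsilon)L_f^2\eta^2\le1\qquad\text{and}\qquad 8N(4N+2)\ell^2\eta^3\le\theta .
\]
Their proof starts the memory at $X_0$, takes $N>4$, and needs $L_f$ to be a Lipschitz constant of each $\nabla f_i$; we read $L_f$ in that sense. As $\theta\le1/(2H)$, their second requirement implies the second condition in \eqref{eq:sagastep}. Their first gives $N\ell^2\eta^2\le\frac7{32}$, which implies our first condition when $N\ge4$. When $L_f=L$, as in their statement, no restriction on $N$ is needed. In that case $\ell\le2H$, so our second condition gives $32N^2(\ell\eta)^3\le1$ and hence $N\ell^2\eta^2\le\frac19$.

With \eqref{eq:norm}, Propositions~\ref{prop:gd}--\ref{prop:saga} therefore give all the original rates under the original hypotheses. (The stochastic rates are displayed there for $\cN^2$, which is at most $\cN$ on $\Safe$.) Our results also allow $\frac34\le\varepsilon<1$ and functions that are not twice differentiable.

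\paragraph{Constants}
The original stochastic and SAGA results are stated in $O(\cdot)$ form. The deterministic one has explicit constants, proportional to the gap $\cL(X_0)-\min_{\Safe}\cL$ of its merit function. Ours are proportional to $D$, which can be larger or smaller. So that the original deterministic statement is also covered to the letter, Appendix~\ref{app:constant} derives it with its own constants.

\section*{Conclusion}
Up to a summable transient, the landing iterates stay on the side $X^\top X\succeq I_p$ of the Stiefel manifold. On that side, $-\Lambda$ is a descent direction for the objective with weight decay. The convergence of the three landing algorithms then follows from the Euclidean descent lemma and a bound on the variance.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:sign}}
\begin{proof}
Let $c=2\lambda(1-\varepsilon)$, and assume by induction that $X_0,\dots,X_k\in\Safe$. For $0\le t\le\eta_k$, the matrix $T=I_p-2t\lambda X_k^\top X_k$ satisfies $0\preceq T\preceq(1-ct)I_p$. Also, $t\|F_k\|^2\le t(a^2+2\lambda^2\varepsilon^2)\le c\varepsilon$. By \eqref{eq:gram},
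\[
\|\Delta(X_k-tF_k)\|\le(1-ct)\varepsilon+tc\varepsilon=\varepsilon,
\]
which is the first claim.

Let $R_0\succeq0$ be the negative part of $\Delta_0$, so that $\Delta_0+R_0\succeq0$ and $\tr R_0=r$. With $T$ taken at $t=\eta_k$, put $R_{k+1}=T^{1/2}R_kT^{1/2}\succeq0$. Since $T$ commutes with $\Delta_k$, \eqref{eq:gram} and induction give
\[
\Delta_{k+1}+R_{k+1}=T^{1/2}(\Delta_k+R_k)T^{1/2}+\eta_k^2F_k^\top F_k\succeq0 .
\]
Finally, $\tr R_{k+1}=\ip T{R_k}\le(1-c\eta_k)\tr R_k$, which telescopes to $c\sum_k\eta_k\tr R_k\le r$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:align}}
\begin{proof}
By \eqref{eq:norm} and $M\ge\lambda$, the first two terms of \eqref{eq:key} add up to at least $\frac12\|\Lambda\|^2$. For the third, $0\preceq S+MI_p\preceq2MI_p$ gives $\ip{S+MI_p}\Delta\ge-\ip{S+MI_p}R\ge-2M\tr R$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:basic}}
\begin{proof}
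By Lemma~\ref{lem:sign}, the descent lemma applies to $g$ on $[X_k,X_{k+1}]$. With Lemma~\ref{lem:align} and $H\eta_k\le\frac12$, it gives
\begin{align*}
\E_k\,g(X_{k+1})&\le g(X_k)-\eta_k\ip{\nabla g(X_k)}{\Lambda_k}+\tfrac H2\eta_k^2\big(\|\Lambda_k\|^2+v_k\big)\\
&\le g(X_k)-\tfrac14\eta_k\|\Lambda_k\|^2+2\lambda M\eta_k\tr R_k+\tfrac H2\eta_k^2v_k .
\end{align*}
Take expectations and sum over $k<K$. We have $g(X_K)\ge g_*$, and by Lemma~\ref{lem:sign} the trace terms total at most $Mr/(1-\varepsilon)$.
\end{proof}

\subsection{Proof of Propositions~\ref{prop:gd} and~\ref{prop:sgd}}
\begin{proof}
For gradient descent, use \eqref{eq:basic} with $v_k=0$, and then \eqref{eq:norm}. For the stochastic method, use \eqref{eq:basic} with $v_k\le B$. Both schedules satisfy $\sum_{k<K}\eta_k\ge\alpha\sqrt K$. The sum $\sum_{k<K}\eta_k^2$ is at most $\alpha^2(1+\log K)$ for the first and equals $\alpha^2$ for the second.
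\end{proof}

\subsection{Proof of Proposition~\ref{prop:saga}}
\begin{proof}
Since $\E_kG_k=\nabla f(X_k)$, we have $\E_kF_k=\Lambda_k$. Put $Y_k^j=X_k-Z_k^j$ and $y_k=\frac1N\sum_j\|Y_k^j\|^2$. Only the first two terms of $G_k$ depend on $i_k$, and a variance is at most a second moment, so
\begin{equation}\label{eq:variance}
v_k\le\frac1N\sum_{j=1}^N\big\|\sk\big((\nabla f_j(X_k)-\nabla f_j(Z_k^j))X_k^\top\big)X_k\big\|^2\le\ell^2y_k .
\end{equation}

The memory update reads $Y_{k+1}^j=\mathbf 1_{i_k\ne j}Y_k^j-\eta F_k$. Let $m^j=\E_k[\mathbf 1_{i_k\ne j}F_k]$. Expanding the square and applying Young's inequality once,
\begin{align*}
\E_k\|Y_{k+1}^j\|^2&=\big(1-\tfrac1N\big)\|Y_k^j\|^2-2\eta\ip{Y_k^j}{m^j}+\eta^2\big(\|\Lambda_k\|^2+v_k\big)\\
&\le\big(1-\tfrac1{2N}\big)\|Y_k^j\|^2+\eta^2\big(2N\|m^j\|^2+\|\Lambda_k\|^2+v_k\big).
\end{align*}
If $\xi^j$ is the value of $F_k-\Lambda_k$ when $i_k=j$, then $m^j=(1-\frac1N)\Lambda_k-\frac1N\xi^j$ and $\sum_j\xi^j=0$. The average of $\|m^j\|^2$ is thus $(1-\frac1N)^2\|\Lambda_k\|^2+v_k/N^2$, and averaging over $j$ gives
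\[
\E_k\,y_{k+1}\le\big(1-\tfrac1{2N}\big)y_k+\eta^2\Big(2N\|\Lambda_k\|^2+\big(1+\tfrac2N\big)v_k\Big).
\]

Let $U=\sum_{k<K}\E\|\Lambda_k\|^2$ and $V=\sum_{k<K}\E v_k$. Sum the last inequality, starting from $y_0=0$, and use \eqref{eq:variance}:
\[
V\le\ell^2\sum_{k<K}\E y_k\le4N^2\ell^2\eta^2\,U+2(N+2)\ell^2\eta^2\,V .
\]
By \eqref{eq:sagastep}, the last coefficient is at most $\frac23$, so $V\le12N^2\ell^2\eta^2U$. Then \eqref{eq:basic} and \eqref{eq:sagastep} give
\[
U\le\frac{4D}\eta+24HN^2\ell^2\eta^3\,U\le\frac{4D}\eta+\frac38U,
\]
and hence $U\le7D/\eta$.
\end{proof}

\section{The Original Constant in the Deterministic Bound}\label{app:constant}

Proposition~9 of \citet{ablin2024} is stated in terms of $\cL$, so we return to that function to recover its constants. The estimates below are theirs. We shorten the computation by differentiating along $\Lambda$ instead of forming $\nabla\cL$.

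\begin{proposition}
In the notation of Subsection~\ref{sec:comparison}, let $\varepsilon<\frac34$ and assume \eqref{eq:mu}. Suppose that $f$ is twice differentiable and that $\nabla\cL$ is $L_{\cL}$-Lipschitz on $\Safe$. Then landing gradient descent with step $\eta\le\min\{\theta,\eta^*\}$ satisfies
\[
\sum_{k\ge0}\Big(\frac\eta4\|\grad f(X_k)\|^2+\frac{\eta\lambda\mu}2\cN(X_k)\Big)\le\cL(X_0)-\min_{\Safe}\cL .
\]
\end{proposition}

\begin{proof}
As $\eta\le\bar\eta$, Lemma~\ref{lem:sign} applies. At $X=X_k$, write $G=\nabla f(X)$, $\gamma=\|\psi X\|$, $d=\|\Delta\|$ and $w=\|X\Delta\|$, so that $(1-\varepsilon)d^2\le w^2\le(1+\varepsilon)d^2$. A dot denotes the derivative in the direction $\Lambda$. We have $\|\dot G\|\le L(\gamma+\lambda w)$ and
\begin{gather*}
\dot f=\|\psi\|^2+\lambda\ip S\Delta,\qquad \dot\Delta=2\lambda(\Delta+\Delta^2),\qquad\dot{\cN}=\lambda w^2,\\
\ip{\dot S}\Delta=\ip G{\psi X\Delta}+\lambda\ip S{\Delta^2}+\ip{\dot G}{X\Delta}.
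\end{gather*}
Since $\cL=f-\frac12\ip S\Delta+\mu\cN$ and $\mu\ge L/2$,
\begin{align*}
\dot{\cL}&=\|\psi\|^2+\lambda\mu w^2-\tfrac32\lambda\ip S{\Delta^2}-\tfrac12\ip G{\psi X\Delta}-\tfrac12\ip{\dot G}{X\Delta}\\
&\ge\frac{\gamma^2}{1+\varepsilon}+\lambda\Big(\big(\mu-\tfrac L2\big)(1-\varepsilon)-\tfrac32s\Big)d^2-\hat L\sqrt{1+\varepsilon}\,\gamma d .
\end{align*}
By Young's inequality,
\[
\hat L\sqrt{1+\varepsilon}\,\gamma d\le\frac{1-\varepsilon}{2(1+\varepsilon)}\gamma^2+\frac{\hat L^2(1+\varepsilon)^2}{2(1-\varepsilon)}d^2,
\]
so \eqref{eq:mu} yields $\dot{\cL}\ge\frac12\gamma^2+\frac14\lambda\mu d^2$. Moreover, $\|\Lambda\|^2\le\gamma^2+\lambda^2(1+\varepsilon)d^2$ and $\eta\le\theta$ give $\frac12L_{\cL}\eta\|\Lambda\|^2\le\frac14\gamma^2+\frac18\lambda\mu d^2$. The descent lemma now shows that
\[
\cL(X_{k+1})\le\cL(X_k)-\tfrac14\eta\gamma^2-\tfrac18\eta\lambda\mu d^2 .
\]
Sum over $k$ and use $d^2=4\cN(X_k)$.
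\end{proof}

\end{document}
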